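# A JORDAN DECOMPOSITION INTO DIRECTIONALLY LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Directionally Lipschitzian functions were introduced by Rockafellar for the calculus of subgradients of sums, but they are not themselves closed under addition. On the line, Jordan's theorem identifies their sums. This paper asks which functions on $\mathbf R^n$, $n\ge2$, are such sums, and how many terms are needed.

Every continuous function whose gradient is locally in $L^p$, with $p>n$, is shown to be a sum of $n+1$ continuous directionally Lipschitzian functions. We also determine all rearrangement-invariant spaces of gradients for which $n+1$ continuous summands suffice. They are the spaces contained in $L^{2,1}$ if $n=2$, and those contained in some $L^p$ with $p>n$ if $n\ge3$. Only for $L^\infty$ do $n$ continuous summands suffice.

## 1. Introduction

Let $g$ be a continuous function on an open set $\Omega\subset\mathbf R^n$. It is *directionally Lipschitzian at $x$ with respect to $a$* if

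$$\limsup_{x'\to x,\ y\to a,\ t\downarrow0}\frac{g(x'+ty)-g(x')}{t}<\infty. \tag{1.1}$$

This is the continuous case of Rockafellar's condition [**19**, (2.13)]. It holds if and only if there are $\varepsilon,N>0$ such that, in the sense of distributions near $x$,

$$\nabla g\cdot y\le N\quad\text{whenever } |y-a|\le\varepsilon. \tag{1.2}$$

We call $g$ directionally Lipschitzian on $\Omega$ if (1.1) holds at each point for some $a$.

Rockafellar showed that this property can replace Lipschitz continuity in the rule $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$, provided the two functions share a suitable direction [**19**, Theorem 2]. Functions that are monotone with respect to a convex cone with interior have the property [**19**, Theorem 1(d)]. Conversely, (1.2) makes $g$ cone-monotone after a linear function is subtracted (cf. Borwein, Burke and Lewis [**7**]).

If several functions satisfy (1.1) with the same $a$, so does their sum. What sums arise when there is no common direction? For $n=1$, Jordan's theorem says that two summands give every continuous function of locally bounded variation. For $n\ge2$ there is an obstruction. Cone-monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix [**9**]), whereas continuous functions in $W^{1,n}$ need not be (Stein [**21**]).

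We prove in §4 that a continuous $f$ with $|\nabla f|\in L^p_{\rm loc}(\Omega)$, $p>n\ge2$, can be written

$$f=f_0+f_1+\dots+f_n, \tag{1.3}$$

where $f_j$ is continuous and directionally Lipschitzian everywhere with respect to a fixed vector $a_j$. The vectors may be prescribed, provided they span $\mathbf R^n$ and sum to zero. In the plane, a gradient in the Lorentz space $L^{2,1}_{\rm loc}$ is enough. In §5 we show that, for continuous summands and rearrangement-invariant hypotheses, neither the number $n+1$ nor the integrability can be improved. In particular the endpoint space $L^{n,1}$, which works in the plane, fails in every higher dimension.

The multivariate Jordan decompositions known to us are of other kinds. That for Hardy–Krause variation requires control of mixed derivatives up to order $n$ (see [**2**]). That of Bianchini and Tonon [**6**] uses countably many summands, monotone in the sense of having connected level sets. Closer in spirit are the coverings of small planar sets by strips around Lipschitz graphs, due to Alberti, Csörnyei and Preiss [**3**]. We have not found (1.3) stated or asked for.

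By duality, (1.3) leads to $n+1$ vector fields that have a common divergence and point nearly along $a_0,\dots,a_n$. If they pointed exactly along these vectors, Serre's compensated integrability [**20**] would apply. The cones in (1.2) must have interior, however, and this destroys the symmetry and positivity that Serre's theorem needs. Our main estimate (§§2, 3) shows that his gain of integrability survives for such fields at every exponent below the critical one.

The estimates of [**4**, **11**] assume uniform non-degeneracy, which here would force the fields to be comparable in size. Guth's inequality for Lipschitz curves [**14**] loses a power of the ratio of scales. Planar Kakeya-type bounds for vector fields are given in [**12**]. He and Jian [**16**] reach the critical exponent for curves under second derivative bounds, and show that it fails without them when $n\ge3$. We use their construction in §5.

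## 2. Vector fields with a common divergence

Throughout, $n\ge2$ and $q_0=n/(n-1)$. Until §5 we fix vectors $a_0,\dots,a_n$ that span $\mathbf R^n$ and sum to zero. Any $n$ of them form a basis. Constants $C,c>0$ depend only on these vectors and on the exponents involved. The mean of $h$ over a ball $B$ is written $[h]_B$, and $\mathcal M$ is the uncentred maximal operator.

For $0<\varepsilon\le1$, an *$\varepsilon$-system* consists of bounded measurable functions $u_j\ge0$ and vector fields $w_j$ on $\mathbf R^n$ such that

$$|w_j-u_ja_j|\le\varepsilon u_j,\qquad \operatorname{div}(w_j-w_0)=0\qquad(j=0,\dots,n). \tag{2.1}$$

Its size will be measured by

$$G(u)=\max_k\prod_{j\ne k}u_j^{1/n}.$$

This function is non-decreasing, homogeneous of degree one, and lies between $\min_ju_j$ and $\max_ju_j$.

As in [**20**], we test (2.1) against a transport potential. To tolerate the error in (2.1) we need a potential with bounded Hessian, which we obtain by Lasry–Lions regularization [**17**]. Gáspár [**13**] makes a related use of proximal maps.

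**PROPOSITION 1.** *Let $E\subset[-R,R]^n$ have positive measure, let $\beta_1,\dots,\beta_n>0$, and put $L=4n(2R)^{n-1}/|E|$. There is a convex $\phi\in C^{1,1}(\mathbf R^n)$ with*

$$|\partial_j\phi|\le1/\beta_j,\qquad 0\le D^2\phi\le S:=L\operatorname{diag}(1/\beta_j)\quad\text{a.e.},$$

*such that $\det D^2\phi\ge(|E|\beta_1\cdots\beta_n)^{-1}$ on a subset of $E$ of measure at least $|E|/2$.*

*Proof.* Let $P=\prod_j[-1/\beta_j,1/\beta_j]$. The theorems of Brenier [**8**] and McCann [**18**, Theorem 4.4] give a convex $\psi:\mathbf R^n\to\mathbf R$, with all subgradients in $P$, whose Alexandrov Hessian has determinant $|P|/|E|$ a.e. on $E$. With $\theta(h)=\frac12h\cdot Sh$, set

$$\psi^+(y)=\max_x\{\psi(x)-\theta(x-y)\},\qquad \phi(x)=\min_y\{\psi^+(y)+\theta(x-y)\}.$$

The function $\psi^+$ is convex, being a supremum of translates of $\psi$ minus constants, and $\phi$ is its Moreau envelope. Hence $\phi$ is convex and $C^{1,1}$, with $0\le D^2\phi\le S$, and the minimum is attained only at $Y(x)=x-S^{-1}\nabla\phi(x)$. Both operations preserve the inequality $\psi(x+h)-\psi(x)\le\sum|h_j|/\beta_j$, so $\nabla\phi\in P$.

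Clearly $\phi\ge\psi$. If $x$ attains the maximum defining $\psi^+(y)$, then $\phi(x)=\psi(x)$ and $y=Y(x)$. Thus $Y$ maps $\Sigma=\{\phi=\psi\}$ onto $\mathbf R^n$. It moves each coordinate by at most $1/L$, and $0\le\det DY\le1$. The area formula gives

$$|\Sigma\cap[-R,R]^n|\ge(2R-2/L)_+^n\ge(2R)^n-|E|/2.$$

At almost every point of $\Sigma$ both functions have second-order expansions and $\phi-\psi$ has a minimum, so $D^2\phi\ge D^2\psi\ge0$ there. The set $E\cap\Sigma$, less a null set, is as required. ∎

**PROPOSITION 2.** *Let $(u,w)$ be an $\varepsilon$-system, $B$ a ball, and $b_0,\dots,b_n$ positive numbers with $[u_j]_{2B}\le b_j$. Then for all $\lambda>0$,*

$$|\{x\in B: G(u(x))>\lambda G(b)\}|\le C(\lambda^{-q_0}+\sqrt\varepsilon)\,|B|. \tag{2.2}$$

*Proof.* We may take $B$ to be the unit ball, and suppose that the set $E$ in (2.2) has positive measure. After relabelling and multiplying the system by a constant, $1=b_0\le b_j$ for all $j$. Use $a_1,\dots,a_n$ as the coordinate basis. This affects only the constants, and any $n$ of the $a_j$ now have determinant $\pm1$.

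The ratios of the $b_j$ may be arbitrarily large, so we first reduce them. Put

$$\beta_j=\min\{b_j,1/\varepsilon\},\qquad \tau_j=\beta_j/b_j,\qquad v_j=\tau_ju_j,\qquad w_j'=\tau_jw_j+(1-\tau_j)w_0.$$

Then $\operatorname{div}(w_j'-w_0)=0$. Let $z_j=w_j'-v_ja_j$. We have $\varepsilon\beta_j\le1$, with equality whenever $\tau_j<1$, so

$$\int_{2B}|z_j|\le C\varepsilon\beta_j+C(1-\tau_j)\le C\sqrt{\varepsilon\beta_j},\qquad \int_{2B}|w_j'|\le C\beta_j. \tag{2.3}$$

For each $k$,

$$\frac{\prod_{j\ne k}v_j}{G(\beta)^n}=\frac1{\beta_k}\prod_{j\ne k}\frac{u_j}{b_j}\ge\frac1{b_k}\prod_{j\ne k}\frac{u_j}{b_j}=\frac{\prod_{j\ne k}u_j}{G(b)^n}.$$

Therefore $G(v)>\lambda(\beta_1\cdots\beta_n)^{1/n}$ on $E$.

Take $\phi$ from Proposition 1, with $L\le C/|E|$, and put $H=D^2\phi$ and $g_j=a_j\cdot\nabla\phi$. Then $\sum g_j=0$ and $\nabla g_j=Ha_j$. For all $j$, including $j=0$,

$$|g_j|\le n/\beta_j,\qquad |Ha_j|^2\le\|H\|\,a_j\cdot Ha_j\le nL^2/\beta_j. \tag{2.4}$$

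Let $\chi\ge0$ be a fixed smooth cutoff, equal to 1 on $B$ and supported in $2B$. Since $\sum g_j=0$,

$$\sum_j\int\nabla(\chi g_j)\cdot w_j'=\sum_j\int\nabla(\chi g_j)\cdot(w_j'-w_0)=0.$$

Expanding this and using (2.3) and (2.4), we get

$$\int\chi\sum_jv_j\,a_j\cdot Ha_j=-\sum_j\int\big(g_j\nabla\chi\cdot w_j'+\chi\,Ha_j\cdot z_j\big)\le C+C\sqrt\varepsilon/|E|.$$

Hadamard's inequality gives $\prod_{j\ne k}a_j\cdot Ha_j\ge\det H$ for each $k$. By the inequality of the means, the sum under the integral on the left is at least $nG(v)(\det H)^{1/n}$. This exceeds $\lambda|E|^{-1/n}$ on half of $E$. Hence

$$\lambda|E|^{1-1/n}\le C+C\sqrt\varepsilon/|E|.$$

So either $|E|\le\sqrt\varepsilon$ or $|E|\le C\lambda^{-q_0}$. ∎

## 3. A reverse Hölder inequality

For fixed $\varepsilon$, the estimate (2.2) is useful only in a bounded range of $\lambda$. To iterate it we must average a system at a scale that varies from point to point, while keeping the divergence condition exact. This is done by a regularization of de Rham's type.

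Given an open set $O\ne\mathbf R^n$ and a small $\kappa>0$, put

$$d(x)=\operatorname{dist}(x,\mathbf R^n\setminus O),\qquad r(x)=\kappa d(x),\qquad \Phi_z(x)=x+r(x)z\quad(|z|\le1).$$

Let $\tilde u_j(x)$ be the mean of $u_j(\Phi_z(x))$ over $|z|\le1$. Thus

$$\tilde u_j(x)=[u_j]_{B(x,r(x))}\quad\text{for }x\in O. \tag{3.1}$$

**PROPOSITION 3.** *If $(u,w)$ is an $\varepsilon$-system and $\varepsilon,\kappa$ are small, there are fields $\tilde w_j$ such that $(\tilde u,\tilde w)$ is an $(\varepsilon+C\kappa)$-system. For measurable $A$,*

$$\int_A\tilde u_j\le2\sup_{|z|\le1}\int_{\Phi_z(A)}u_j. \tag{3.2}$$

*If $u$, $w$ and $O$ are periodic, so is the new system.*

*Proof.* For $\kappa\le\frac12$, each $\Phi_z$ is a bi-Lipschitz homeomorphism of $\mathbf R^n$ with Jacobian $1+z\cdot\nabla r\ge\frac12$. This gives (3.2). The adjugate of $D\Phi_z$ is

$$J_z=(1+z\cdot\nabla r)I-z\otimes\nabla r,$$

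which is within $2\kappa$ of $I$. Let $\tilde w_j$ be the mean of $J_z(w_j\circ\Phi_z)$ over $|z|\le1$. Then $|\tilde w_j-\tilde u_ja_j|\le(\varepsilon+C\kappa)\tilde u_j$. For $w=w_j-w_0$ and any test function $\zeta$, a change of variables gives

$$\int\nabla\zeta\cdot J_z(w\circ\Phi_z)=\int\nabla(\zeta\circ\Phi_z^{-1})\cdot w=0.$$

Hence $\tilde w_j-\tilde w_0$ is divergence-free. Periodicity is evidently preserved. ∎

**THEOREM 1.** *For $1<q<q_0$ there exist $\varepsilon>0$ and $C$ such that every $\varepsilon$-system satisfies, for all balls $B$,*

$$[G(u)^q]_B\le C\,G([u]_{8B})^q. \tag{3.3}$$

*Proof.* Adding $\delta$ to $u_j$ and $\delta a_j$ to $w_j$, and finally letting $\delta\downarrow0$, we may assume that the $u_j$ are bounded away from zero. The least constant $\Gamma$ for which this system satisfies (3.3) on all balls is then finite. We shall bound $\Gamma$ by an absorption argument, as in Gehring's lemma. Parameters $\Lambda,T,\kappa,\varepsilon$ will be chosen in that order, and the constants $C$ do not depend on them.

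Fix a ball, and rescale so that it is the unit ball $B$ and $G(b)=1$, where $b_j=[u_j]_{8B}$. Let

$$O=\Big\{\mathcal M\Big(1_{8B}\sum_ju_j/b_j\Big)>\Lambda\Big\}.$$

This set is open and $|O|\le C/\Lambda$, so $d\le1$ everywhere if $\Lambda$ is large. Almost everywhere on $B\setminus O$ we have $G(u)\le\Lambda$.

For $x\in O$, let $B_x=B(x,r(x)/8)$. By (3.1) and the definition of $\Gamma$,

$$[G(u)^q]_{B_x}\le\Gamma\,G(\tilde u(x))^q.$$

Integrate over $x\in O\cap2B$. If $y\in O\cap B$ and $|x-y|<r(y)/16$, then $r(y)/2<r(x)<2r(y)$, so that $x\in O\cap2B$ and $y\in B_x$. Fubini's theorem therefore gives

$$[G(u)^q]_B\le\Lambda^q+C\Gamma\int_0^\infty\lambda^{q-1}m(\lambda)\,d\lambda, \tag{3.4}$$

where $m(\lambda)=|\{x\in O\cap2B:G(\tilde u(x))>\lambda\}|$. We estimate $m$ in two ways.

First, (3.2) gives $[\tilde u_j]_{4B}\le Cb_j$. Suppose $\varepsilon\le\kappa\le T^{-2q_0}$. Proposition 2, applied to $(\tilde u,\tilde w)$ on $2B$, yields $m(\lambda)\le C\lambda^{-q_0}$ for $\lambda\le T$. Since also $m(\lambda)\le C/\Lambda$,

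$$\int_0^T\lambda^{q-1}m(\lambda)\,d\lambda\le C\Lambda^{q/q_0-1}. \tag{3.5}$$

For larger $\lambda$ we use averages at a constant scale, which do not increase $\varepsilon$. By Vitali's lemma, $O\cap2B$ is covered by balls $D_i=B(x_i,d_i/2)$, where $x_i\in O\cap2B$, $d_i=d(x_i)$ and $\sum|D_i|\le C|O|$. Let $(u^i,w^i)$ be the $\varepsilon$-system obtained by averaging $(u,w)$ over balls of radius $3\kappa d_i/2$. On $D_i$ we have $d_i/2\le d\le3d_i/2$, whence $\tilde u_j\le3^nu^i_j$.

The ball $B(x_i,2d_i)$ lies in $8B$ and meets the complement of $O$. The mean of $u_j$ over it is thus at most $\Lambda b_j$. Consequently

$$[u_j^i]_{2D_i}\le C\Lambda b_j,\qquad u^i_j\le C\Lambda\kappa^{-n}b_j\ \text{ on }D_i.$$

By the first inequality and Proposition 2,

$$|\{x\in D_i:G(\tilde u(x))>\lambda\}|\le C\big((\Lambda/\lambda)^{q_0}+\sqrt\varepsilon\big)|D_i|.$$

By the second, this set is empty unless $\lambda\le C\Lambda\kappa^{-n}$. If $\varepsilon\le\kappa^{2nq_0}$, the term $\sqrt\varepsilon$ can therefore be dropped at the cost of a larger $C$. Summing over $i$, we obtain

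$$\int_T^\infty\lambda^{q-1}m(\lambda)\,d\lambda\le C\Lambda^{q_0-1}T^{q-q_0}. \tag{3.6}$$

Choose $\Lambda$, and then $T$, so large that (3.5) and (3.6) make the last term of (3.4) at most $\Gamma/2$. Then choose $\kappa$ and $\varepsilon$ as required above. As the ball was arbitrary, $\Gamma\le\Lambda^q+\Gamma/2$, so $\Gamma\le2\Lambda^q$. ∎

Periodic functions will be identified with functions on $\mathbf T^n=\mathbf R^n/\mathbf Z^n$.

**COROLLARY.** *Suppose that $1<q<q_0$, or that $n=q=2$. If $\varepsilon$ is small enough, every periodic $\varepsilon$-system satisfies*

$$\|G(u)\|_{L^q(\mathbf T^n)}\le C\sum_j\int_{\mathbf T^n}u_j. \tag{3.7}$$

*Proof.* For $q<q_0$, apply (3.3) to a ball containing the unit cube. For $n=2$, we have

$$\det(w_1-w_0,w_2-w_0)=\det(w_0,w_1)+\det(w_1,w_2)+\det(w_2,w_0).$$

The three numbers $\det(a_0,a_1)$, $\det(a_1,a_2)$, $\det(a_2,a_0)$ are equal and non-zero. For small $\varepsilon$, the expression above therefore has constant sign and modulus at least $cG(u)^2$. At each frequency $k\ne0$, the Fourier coefficients of $w_1-w_0$ and $w_2-w_0$ are multiples of $k^\perp$. By Parseval's identity, the integral of their determinant is the determinant of their means. This gives (3.7). ∎

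## 4. The sum of n + 1 functions

We use the Lorentz norm $\|h\|_{p,1}=\int_0^\infty|\{|h|>s\}|^{1/p}ds$ on $\mathbf T^n$. For $1<p<\infty$, the operator $\mathcal M$ is bounded on $L^{p,1}$, and $L^s\subset L^{p,1}$ when $s>p$; see [**5**].

**PROPOSITION 4.** *Suppose that $n<p<\infty$, or that $n=p=2$. There is $\varepsilon>0$ such that, for every smooth periodic $f$ and every periodic $\varepsilon$-system,*

$$\Big|\int_{\mathbf T^n}\nabla f\cdot w_0\Big|\le C\|\nabla f\|_{p,1}\sum_j\int_{\mathbf T^n}u_j. \tag{4.1}$$

*Proof.* Let $q=p/(p-1)$. Fix $\kappa$ and $\varepsilon$ so small that (3.7) holds for the systems produced by Proposition 3. Normalize so that $\sum\int u_j=1$.

We first show that if $h$ is 1-Lipschitz on $\mathbf T^n$ and vanishes outside an open set $O\ne\mathbf T^n$, then

$$\Big|\int\nabla h\cdot w_0\Big|\le C|O|^{1/p}. \tag{4.2}$$

Take a Whitney partition of unity $(\eta_i)$ on $O$, supported in balls $B_i=B(x_i,r(x_i)/4)$ of bounded overlap, with $|\nabla\eta_i|\le C/r(x_i)$. Since $|h|\le r/\kappa$, we have $|\nabla(\eta_ih)|\le C$.

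The integral $\int\nabla(\eta_ih)\cdot w_j$ does not depend on $j$. Moreover, if $x\in B_i$, then $B_i\subset B(x,r(x))$ and $r(x)\le2r(x_i)$, so $[u_j]_{B_i}\le C\tilde u_j(x)$. Choosing the best $j$ for each $i$, we get

$$\Big|\int\nabla(\eta_ih)\cdot w_0\Big|\le C\min_j\int_{B_i}u_j\le C\int_{B_i}G(\tilde u).$$

Now sum over $i$, noting that $\nabla h=0$ a.e. outside $O$. Hölder's inequality, (3.7) and (3.2) give (4.2).

The general case follows by Lipschitz truncation [**1**]. Let $f$ be non-constant, and put $F=\mathcal M|\nabla f|$. Then (cf. [**15**])

$$|f(x)-f(x')|\le C|x-x'|\,(F(x)+F(x')).$$

For $k\ge0$, let $s_k=2^{k+1}\inf F>0$ and $O_k=\{F>s_k\}\ne\mathbf T^n$. The restriction of $f$ to the complement of $O_k$ extends to a $Cs_k$-Lipschitz function $f^k$ on $\mathbf T^n$. The difference $f^{k+1}-f^k$ vanishes outside $O_k$, and $f^k=f$ for large $k$. By (4.2),

$$\Big|\int\nabla f\cdot w_0\Big|\le Cs_0+C\sum_ks_k|O_k|^{1/p}\le C\|F\|_{p,1}\le C\|\nabla f\|_{p,1}.\qquad∎$$

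**THEOREM 2.** *Let $n\ge2$, and let $a_0,\dots,a_n$ span $\mathbf R^n$ and sum to zero. Let $f$ be continuous and weakly differentiable on an open set $\Omega\subset\mathbf R^n$. Suppose that either*

(a) *$|\nabla f|\in L^p_{\rm loc}(\Omega)$ with $n<p<\infty$, or*

(b) *$n=2$ and $|\nabla f|\in L^{2,1}_{\rm loc}(\Omega)$.*

*Then $f=f_0+\dots+f_n$, where $f_j$ is continuous, belongs to $W^{1,1}_{\rm loc}(\Omega)$, and is directionally Lipschitzian with respect to $a_j$ at every point of $\Omega$. The number $\varepsilon$ in* (1.2) *can be taken to depend only on the $a_j$ and, in case* (a), *on $p$.*

*Proof.* Decreasing $p$ in case (a), and putting $p=2$ in case (b), we may assume that $|\nabla f|\in L^{p,1}_{\rm loc}$. Take $\varepsilon$ and $C$ from Proposition 4.

Suppose first that $f$ is smooth and periodic, and let $N>C\|\nabla f\|_{p,1}$. We claim that $f=\sum g_j$ with $g_j$ smooth and periodic and

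$$\nabla g_j\cdot y\le N\quad\text{whenever }|y-a_j|\le\varepsilon. \tag{4.3}$$

Let $K$ be the compact set of triples $(j,x,y)$ with $x\in\mathbf T^n$ and $|y-a_j|\le\varepsilon$. As $(g_j)$ ranges over the smooth periodic decompositions of $f$, the functions $(j,x,y)\mapsto\nabla g_j(x)\cdot y$ form an affine subspace of $C(K)$. If the claim fails, this subspace misses the open convex set of functions with maximum less than $N$. Separation then gives a probability measure $\pi$ on $K$ such that

$$\int\nabla g_j(x)\cdot y\,d\pi(j,x,y)\ge N\quad\text{whenever }\textstyle\sum g_j=f.$$

Let $u_j$ and $w_j$ be the projections to $\mathbf T^n$ of the parts of $\pi$ and $y\pi$ with index $j$. An affine function that is bounded below is constant, so $\operatorname{div}(w_j-w_0)=0$. The choice $g_0=f$, $g_1=\dots=g_n=0$ gives $\int\nabla f\cdot dw_0\ge N$. Mollifications of $(u,w)$ are periodic $\varepsilon$-systems of total mass 1, and passing to the limit contradicts (4.1). The claim follows.

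Condition (4.3) controls the size of $g_j$. It gives $\varepsilon|\nabla g_j|\le N-\nabla g_j\cdot a_j$, so $\|\nabla g_j\|_1\le N/\varepsilon$. For $t=\sqrt n/\varepsilon$, the ball $x+tB(a_j,\varepsilon)$ contains a lattice translate of every point, so $g_j$ has oscillation at most $Nt$. If $f$ has mean zero, we may take all the $g_j$ with mean zero, and then $\|g_j\|_\infty\le Nt$.

Next let $f$ be continuous and periodic, with $|\nabla f|\in L^{p,1}$. Using differences of mollifications, write $f$ as a constant plus a uniformly convergent series of smooth functions $f^k$ of mean zero, with $\sum\|\nabla f^k\|_{p,1}<\infty$. Decompose each $f^k$ as above, with summable constants $N_k$. The resulting series converge uniformly and in $W^{1,1}$. This gives $f=\sum g_j$, with $g_j$ continuous, in $W^{1,1}$, and satisfying (4.3) for some $N$.

Finally, for general $\Omega$, take a locally finite smooth partition of unity $(\eta_i)$, with $\eta_i\ge0$ supported in a small ball. On this ball $f$ agrees with a periodic function of the kind just treated, say $\sum_jg_j^i$. Put $f_j=\sum_i\eta_ig^i_j$. For $|y-a_j|\le\varepsilon$,

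$$\nabla f_j\cdot y=\sum_i\big(\eta_i\nabla g_j^i\cdot y+g^i_j\nabla\eta_i\cdot y\big)$$

is bounded above on compact subsets of $\Omega$, uniformly in $y$. ∎

**COROLLARY.** *Under the hypotheses of Theorem 2, let $U$ be a convex open set with compact closure in $\Omega$. On $U$, the function $f$ is a sum of $n+1$ continuous functions, the $j$th of which is non-decreasing with respect to a closed convex cone having $-a_j$ in its interior.*

*Proof.* We may assume $\varepsilon\le\frac12\min|a_j|$. For large $s$, the functions $h_j(x)=f_j(x)-s\,a_j\cdot x$ satisfy $\nabla h_j\cdot y\le0$ on $U$ whenever $|y-a_j|\le\varepsilon$. Their sum is $f$, because $\sum a_j=0$. ∎

## 5. The number of summands

Let $X$ be a rearrangement-invariant Banach function space on $Q=(0,1)^n$; see [**5**]. Its fundamental function is $\varphi_X(t)=\|1_E\|_X$, where $|E|=t$. If $h^*$ is the decreasing rearrangement of $h$, then

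$$h^*(t)\varphi_X(t)\le\|h\|_X. \tag{5.1}$$

In particular $\varphi_X(0+)=0$ unless $X=L^\infty$. Let $V_X$ be the closure of the Lipschitz functions in the Banach space of continuous, weakly differentiable functions on $\bar Q$ for which $\|f\|=\|f\|_\infty+\|\nabla f\|_X$ is finite.

**THEOREM 3.** *Let $n\ge2$, and suppose that one of the following holds:*

(a) *$X\ne L^\infty$ and $m=n$;*

(b) *$n\ge3$, $X$ is contained in no $L^p$ with $p>n$, and $m=n+1$;*

(c) *$X\not\subset L^{n,1}$ and $m\ge n$ is arbitrary.*

*Then, outside a meagre subset of $V_X$, no function is a sum of $m$ continuous directionally Lipschitzian functions on any non-empty open subset of $Q$.*

*Proof.* Suppose the contrary. Consider a ball $B\subset Q$, numbers $\varepsilon,N>0$, and $m$ vectors $a_j$, any $n$ of which are independent. Let $\mathcal F$ be the set of $f\in V_X$ that equal $\sum g_j$ a.e. on $B$, where $|g_j|\le N$ and $g_j$ satisfies (4.3) on $B$ in the sense of distributions. This set is closed, by weak* compactness in $L^\infty(B)$.

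The direction in (1.2) can be moved slightly. So every function that decomposes on some open set lies in a set $\mathcal F$ with rational data. One of these countably many sets therefore contains a ball of $V_X$, which we may centre at a Lipschitz function. Absorbing that function into one summand and increasing $N$, we conclude that every Lipschitz $f$ has a representation on $B$ with

$$f=\sum_jg_j,\qquad |g_j|\le N\|f\|,\qquad \nabla g_j\cdot y\le N\|f\|\quad(|y-a_j|\le\varepsilon). \tag{5.2}$$

Constants may now depend on all these data. The estimates for $f$ derived below pass to the limit under mollification. After shrinking $B$, we may thus argue as if the $g_j$ were smooth.

*Case* (a). Choose an affine function $\ell$ that vanishes at the centre of $B$ and has $\nabla\ell\cdot a_j=1$ for all $j$. Let $\zeta\in C_c^\infty(B)$ be non-negative and positive at the centre, and let $\rho\in C_c^\infty(\mathbf R)$ be non-negative and not identically zero. Test the inequality $\nabla g_j\cdot a_j\le N\|f\|$ against $t^{-1}\zeta\rho(\ell/t)$, integrate by parts, and sum over $j$. This gives

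$$-t^{-2}\int f\,\zeta\,\rho'(\ell/t)\le C\|f\|.$$

Take $f=-t\rho'(\ell/t)$ and let $t\downarrow0$. The left side tends to a positive limit, while $\|f\|\le Ct+C\varphi_X(Ct)\to0$. This is a contradiction.

*Case* (b). Label the vectors $a_0,\dots,a_n$. Suppose we have smooth divergence-free fields $w_1,\dots,w_n$, functions $u_j>0$, and an open set $E\subset\frac12B$ such that

$$|w_j-u_ja_j|\le\tfrac12\varepsilon u_j,\qquad \int_Bu_j\le C,\qquad u_j\ge\lambda\ \text{ on }E. \tag{5.3}$$

By (5.2), $\frac12\varepsilon u_j|\nabla g_j|\le N\|f\|u_j-\nabla g_j\cdot w_j$. Integrating against a cutoff equal to 1 on $\frac12B$, and moving the derivative off $g_j$, we find $\lambda\int_E|\nabla g_j|\le C\|f\|$ for $j\ge1$. Also

$$\nabla f\cdot a_0\le N\|f\|+C\sum_{j\ge1}|\nabla g_j|,$$

and $\lambda|E|\le C$. Hence $\lambda\int_E(\nabla f\cdot a_0)_+\le C\|f\|$.

Take $f=\sum_i(r_i-|x-x_i|)_+$, where finitely many disjoint balls $B(x_i,r_i)\subset E$ fill at least half of $E$. As the radii can be arbitrarily small, it follows that

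$$\lambda|E|\le C\varphi_X(|E|). \tag{5.4}$$

To construct the fields, use $a_1,\dots,a_n$ as the coordinate basis $e_1,\dots,e_n$. Let $\mathcal K$ be the convex cone of matrices whose $j$th column $v$ satisfies $|v-v_je_j|\le\eta v_j$ for each $j$. Here $\eta$ is so small that this inequality implies the first condition in (5.3). A *splitting* replaces a matrix $M$ by $M+Z$ and $M-Z$, each with half the weight, where $Z$ is singular.

We use the following splittings of He and Jian [**16**, §3.2]. For $t=\pm\delta$, let

$$A_t=\begin{pmatrix}1&-t\\t&1\end{pmatrix}\oplus I_{n-2},\qquad A_t'=\begin{pmatrix}1+\delta^2&-2t\\0&2\end{pmatrix}\oplus2I_{n-2},$$

and $D=\operatorname{diag}(2+2\delta^2,2,4,\dots,4)$. Split

$$I\to A_\delta,\ A_{-\delta};\qquad A_t\to A_t',\ 2A_t-A_t';\qquad A_t'\to D,\ 2A_t'-D.$$

The differences $A_\delta-I$, $A_t'-A_t$ and $D-A_t'$ are singular, the first because $n\ge3$. The only non-zero column of $2A_t-A'_t$ is its first, $(1-\delta^2)e_1+2te_2$. That of $2A_t'-D$ is its second, $-4te_1+2e_2$. All these matrices thus lie in $\mathcal K$ if $\delta>0$ is small. The matrix $D$ receives weight $\frac14$, and $\det D=4^{n-1}(1+\delta^2)$.

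Both $\mathcal K$ and the splittings are preserved by permuting coordinates and by right multiplication by positive diagonal matrices. We can therefore repeat the round above using the $n$ cyclic permutations of $D$ in turn, and their product is $(\det D)I$. After $k$ such cycles, the matrix $(\det D)^kI$ has weight $4^{-nk}$.

These splittings are realized by the usual lamination. Suppose a matrix field equals $M$ on an open set $U$, and let $\xi$ be a unit vector orthogonal to the columns of $Z$. Put $\psi(x)=l^{-1}\zeta(x)s(l\,\xi\cdot x)$. Here $\zeta\in C_c^\infty(U;[0,1])$ equals 1 on most of $U$, and $s$ is smooth and periodic, with $|s'|\le1$ and with $s'$ equal to each of $\pm1$ on nearly half a period. To each column add the divergence-free field

$$(\xi\cdot\nabla\psi)z-(z\cdot\nabla\psi)\xi,$$

where $z$ is the corresponding column of $Z$. On $U$ the new field is within $O(1/l)$ of the segment $[M-Z,M+Z]$. For large $l$ it equals each endpoint on an open set filling nearly half of $U$, and the next splitting is performed there.

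Starting from $I$ on $\frac12B$, we obtain a smooth field $M(x)$ with divergence-free columns that equals $I$ outside a compact subset of $\frac12B$ and stays as close to $\mathcal K$ as we please. It equals $(\det D)^kI$ on an open set $E$ of measure $c4^{-nk}$, with $c$ independent of $k$.

Let $w_j=e_j+Me_j$, and let $u_j$ be its $j$th coordinate. A compactly supported divergence-free field has mean zero, so $\int_Bu_j=2|B|$. Thus (5.3) holds with $\lambda=(\det D)^k$, and (5.4) gives

$$\varphi_X(c4^{-nk})\ge c'\big((1+\delta^2)/4\big)^k\quad\text{for all }k.$$

Since $\varphi_X$ is non-decreasing, $\varphi_X(t)\ge c''t^\sigma$, where

$$\sigma=\frac{1-\log_4(1+\delta^2)}{n}<\frac1n.$$

By (5.1), $X\subset L^p$ for $n<p<1/\sigma$, contrary to hypothesis.

*Case* (c). For small $r$ and $s=r/\varepsilon$, (5.2) gives, for $x\in\frac12B$,

$$\operatorname{osc}_{B(x,r)}g_j\le g_j(x-sa_j)-g_j(x+sa_j)+2Ns\|f\|.$$

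Integrating, using the bound on $|g_j|$, and summing over $j$, we obtain

$$\int_{\frac12B}\operatorname{osc}_{B(x,r)}f\,dx\le Cr\|f\|.$$

Let $\psi$ be Lipschitz on $\bar Q$ and zero on the boundary, and extend it periodically. Take $f(x)=k^{-1}\psi(kx)$ and $r=\sqrt n/k$. Then $|\nabla f|$ and $|\nabla\psi|$ are equimeasurable on $Q$, and each oscillation is at least $\|\psi\|_\infty/k$. Letting $k\to\infty$ gives $\|\psi\|_\infty\le C\|\nabla\psi\|_X$.

From here the argument is standard (cf. [**10**]). Given $h\in X$, let $\psi$ be radial about the centre of $Q$ and supported in the inscribed ball, with slope $-\min\{h^*(\omega_ns^n),l\}$ at radius $s$, where $\omega_n$ is the volume of the unit ball. Then $\|\nabla\psi\|_X\le\|h\|_X$. Letting $l\to\infty$, we get $\int_0^{1/2}h^*(\omega_ns^n)\,ds<\infty$, which means that $h\in L^{n,1}$. Hence $X\subset L^{n,1}$, again a contradiction. ∎

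**COROLLARY.** *Let $n\ge2$. Let $\nu(X)$ be the least $m$ such that every continuous $f$ on $Q$ with $|\nabla f|\in X$ is a sum of $m$ continuous directionally Lipschitzian functions, and put $\nu(X)=\infty$ if there is no such $m$. Then $\nu(L^\infty)=1$. For $X\ne L^\infty$ we have $\nu(X)\ge n+1$, with equality if and only if*

$$X\subset L^{2,1}\quad(n=2),\qquad\qquad X\subset L^p\text{ for some }p>n\quad(n\ge3).$$

*Moreover, $\nu(X)=\infty$ whenever $X\not\subset L^{n,1}$.*

*Proof.* A Lipschitz function satisfies (1.1) for every $a$. The remaining assertions follow from Theorems 2 and 3. ∎

**REMARK.** In the plane this determines $\nu(X)$ for every $X$: it is $1$, $3$ or $\infty$. For $n\ge3$, and for spaces contained in $L^{n,1}$ but in no $L^p$ with $p>n$, we have proved only that $\nu(X)\ge n+2$. Whether $\nu(X)$ is finite for these spaces is not decided here.
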